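# A Short Analysis of Two Algorithms for the Minimum Enclosing Ball Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal A\subset\mathbb R^n$ consist of $m$ points and let $\epsilon\in(0,1)$. Yıldırım proved that a Frank–Wolfe algorithm finds a $(1+\epsilon)$-approximate minimum enclosing ball of $\mathcal A$ and a core set of size $O(1/\epsilon)$ within $9+34/\epsilon$ iterations and $O(mn/\epsilon)$ operations. He proved the same asymptotic bounds for a variant with away steps. We give a short, self-contained proof of both results, with the algorithms and their stopping rules unchanged. Each iteration of the first algorithm uses up an area of at least $1/4$ under one fixed curve, whose total area is less than $1+1/\epsilon$. The proof needs no convergence rate, no division of the run into phases, and no estimate of the starting point. It yields $4+4/\epsilon$ iterations for the first algorithm and $8+8/\epsilon$ for the second, and it applies to compact input sets as well.

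**Keywords:** Minimum enclosing balls, core sets, Frank–Wolfe algorithm, duality gap.

**AMS Subject Classification:** 90C25, 90C46, 65K05.

## 1 Introduction

Let $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ be a set of $m\ge2$ distinct points. For a nonempty $\mathcal X\subseteq\mathcal A$, write $\mathrm{MEB}(\mathcal X)$ for the smallest Euclidean ball containing $\mathcal X$, and $\rho_{\mathcal X}$ for its radius. A *$(1+\epsilon)$-approximation* to $\mathrm{MEB}(\mathcal A)$ is a ball that contains $\mathcal A$ and has radius at most $(1+\epsilon)\rho_{\mathcal A}$. The subset $\mathcal X$ is an *$\epsilon$-core set* if $\rho_{\mathcal A}\le(1+\epsilon)\rho_{\mathcal X}$.

Core sets of size independent of $m$ and $n$ were found by Bădoiu, Har-Peled, and Indyk [2]. The size was reduced to $O(1/\epsilon)$ by Bădoiu and Clarkson [1] and by Kumar, Mitchell, and Yıldırım [8]. Panigrahy [10] computed a $(1+\epsilon)$-approximation in $O(mn/\epsilon)$ operations. Yıldırım [13] showed that the Frank–Wolfe algorithm [4], with or without away steps, delivers both the approximation and a core set of size $O(1/\epsilon)$ within that time. This is the theorem that we reprove.

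The difficulty lies in the stopping rule. It asks for a small duality gap at the current iterate, and this gap need not decrease from one iterate to the next. The proofs known to us deal with this in one of two ways.

* Yıldırım [13] shows, by a halfspace lemma and a case analysis, that the initial dual value is at least one third of the optimum. He then divides the run into phases in which the gap is halved, bounds each phase, and adds up the bounds.
* Clarkson [3, Theorem 2.3] gives a shorter and more general argument in two stages. From a bound on a curvature constant, he first proves that the objective error after $k$ steps is $O(1/k)$. He then shows that the gap cannot remain large throughout a second block of iterations. This pattern recurs in Jaggi [6, Theorems 3 and 5], Freund and Grigas [5, Theorems 2.1 and 2.2], and the recent work of Zhao [14, Lemma 3.1].

One-stage analyses are available for a weaker certificate, which compares the current objective value with the best bound from all earlier iterates [5, Theorem 2.1], [11]. They do not by themselves show that the algorithms of [13] stop.

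We count the iterations directly. As long as the algorithm runs, its relative gap is at least the relative objective error and at least the stopping tolerance. The two-stage argument uses these facts one after the other. We use their maximum, and the count becomes one elementary integral (Lemma 3.1). Measuring the gap relative to the upper bound on the optimum, rather than the lower bound, makes any estimate of the starting point or the curvature unnecessary.

The other ingredients are known, and we prove each of them where it is used. Identity (1) is classical. The formulas for the progress of a step are those of [13, Lemmas 3.2 and 4.1], and a related recurrence appears in [1]. The counting of drop-iterations follows [12, 13]. Bounding a number of steps by the integral of the reciprocal of the progress is a device of Karp, Upfal, and Wigderson [7], also known as variable drift [9]. Integral comparisons occur in [14] too, within the two-stage scheme. Our contribution is to put the stopping tolerance into the integrand, so that a single comparison replaces the whole convergence analysis.

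Section 2 records what we need about the dual problem. Sections 3 and 4 treat the two algorithms, Section 5 covers infinite input sets, and Section 6 concludes.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $e^j$ is the $j$th unit vector. Sequences of vectors carry superscripts and sequences of scalars carry subscripts. An *iteration* is one update of the weight vector. Statement numbers and constants quoted from [13] refer to the preprint of May 3, 2007.

## 2 Optimization Formulations

For $u\in\mathbb R^m$ with $\sum_i u_i=1$, put
$$c(u):=\sum_i u_ia^i,\qquad \Phi(u):=\sum_i u_i\|a^i\|^2-\|c(u)\|^2 .$$
Call $u$ *feasible* if also $u\ge0$, and call $\{a^i:u_i>0\}$ its *support*. The dual of the minimum enclosing ball problem is to maximize $\Phi$ over the feasible vectors. In place of duality theory we use only the identity
$$\sum_i u_i\|a^i-x\|^2=\Phi(u)+\|c(u)-x\|^2\qquad(x\in\mathbb R^n),\tag{1}$$
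which follows by expanding the squares.

**Lemma 2.1** *Let $u$ be feasible with support $\mathcal X$, and put $c:=c(u)$ and $\gamma:=\Phi(u)$. Then*
$$0\le\gamma\le\rho_{\mathcal X}^2\le\rho_{\mathcal A}^2\le\max_i\|a^i-c\|^2.\tag{2}$$
*Moreover, for every index $j$ and every $\lambda\in\mathbb R$, with $\omega:=\|a^j-c\|^2$,*
$$\Phi\big((1-\lambda)u+\lambda e^j\big)-\gamma=\lambda(\omega-\gamma)-\lambda^2\omega.\tag{3}$$

*Proof.* Taking $x=c$ in (1) gives $\gamma=\sum_iu_i\|a^i-c\|^2\ge0$. Taking $x$ to be the center of $\mathrm{MEB}(\mathcal X)$ gives $\gamma\le\rho_{\mathcal X}^2$. The rest of (2) holds by the minimality of the two radii.

For (3), apply (1) to $(1-\lambda)u+\lambda e^j$ with $x=c$. The left-hand side is $(1-\lambda)\gamma+\lambda\omega$, and the last term is $\lambda^2\omega$. $\square$

## 3 The First Algorithm

The following is Algorithm 3.1 of [13]. Our $\sigma_k$ is the quantity written there as $(1+\delta_k)\gamma^k$.

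---

**Algorithm 3.1** Input: $\mathcal A$ and $\epsilon>0$.

Let $a^\alpha\in\mathcal A$ be furthest from $a^1$, let $a^\beta\in\mathcal A$ be furthest from $a^\alpha$, and set $u^0:=(e^\alpha+e^\beta)/2$. For $k=0,1,\dots$:

1. Set $c^k:=c(u^k)$ and $\gamma_k:=\Phi(u^k)$, and let $\mathcal X_k$ be the support of $u^k$.
2. Find $a^\kappa\in\mathcal A$ furthest from $c^k$, and set $\sigma_k:=\|a^\kappa-c^k\|^2$.
3. If $\sigma_k\le(1+\epsilon)^2\gamma_k$, stop. Return $u^k$, $\mathcal X_k$, and the ball with center $c^k$ and radius $\sqrt{\sigma_k}$.
4. Set $\lambda_k:=(\sigma_k-\gamma_k)/(2\sigma_k)$ and $u^{k+1}:=(1-\lambda_k)u^k+\lambda_ke^\kappa$.

---

In Step 4 we have $0<\lambda_k\le1/2$, so every iterate is feasible.

### 3.1 Analysis of the First Algorithm

Rescaling $\mathcal A$ changes neither the weights nor the stopping test, so we assume in the analysis that $\rho_{\mathcal A}=1$. The following lemma does the counting for both algorithms.

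**Lemma 3.1** *Let $\epsilon>0$, and let $\gamma_0\le\gamma_1\le\cdots$ be a finite or infinite sequence in $[0,1]$. At most $4+4/\epsilon$ indices $k$ admit a number $\sigma_k$ such that*
$$\sigma_k\ge1,\qquad\sigma_k\ge(1+\epsilon)^2\gamma_k,\qquad\gamma_{k+1}-\gamma_k\ge\frac{(\sigma_k-\gamma_k)^2}{4\sigma_k}.\tag{4}$$

*Proof.* Put $\theta:=1-(1+\epsilon)^{-2}$. Let $k$ satisfy (4), and let $\mu:=1-\gamma_k/\sigma_k$ be the relative gap. The three inequalities give, in order,
$$\mu\ge1-\gamma_k,\qquad\mu\ge\theta,\qquad\gamma_{k+1}-\gamma_k\ge\sigma_k\mu^2/4\ge\mu^2/4.$$
Thus the interval $[\gamma_k,\gamma_{k+1}]$ has length at least $\mu^2/4$, and on it the function $t\mapsto\max\{1-t,\theta\}^{-2}$ is at least $\mu^{-2}$. Its integral over the interval is therefore at least $1/4$. The intervals have disjoint interiors, so their number is at most
$$4\int_0^1\frac{dt}{\max\{1-t,\theta\}^2}=4\Big(\frac2\theta-1\Big)=4+\frac8{2\epsilon+\epsilon^2}<4+\frac4\epsilon.\qquad\square$$

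The next theorem contains Theorems 3.1–3.3 of [13].

**Theorem 3.1** *For every $\epsilon>0$, Algorithm 3.1 stops after at most $4+4/\epsilon$ iterations. It returns a $(1+\epsilon)$-approximation to $\mathrm{MEB}(\mathcal A)$ and an $\epsilon$-core set of at most $6+4/\epsilon$ points. For $\epsilon\in(0,1)$ it uses $O(mn/\epsilon)$ arithmetic operations.*

*Proof.* By (2), $0\le\gamma_k\le1\le\sigma_k$. If the algorithm does not stop at $k$, then $\sigma_k>(1+\epsilon)^2\gamma_k$, and (3) gives $\gamma_{k+1}-\gamma_k=(\sigma_k-\gamma_k)^2/(4\sigma_k)$. So every iteration satisfies (4), and Lemma 3.1 bounds their number.

The returned ball contains $\mathcal A$ by Step 2. At the final index $k$, the stopping test and (2) give
$$\rho_{\mathcal A}\le\sqrt{\sigma_k}\le(1+\epsilon)\sqrt{\gamma_k}\le(1+\epsilon)\rho_{\mathcal X_k}\le(1+\epsilon)\rho_{\mathcal A},\tag{5}$$
which proves both the approximation and the core set property. The support starts with two points and gains at most one per iteration. The initialization and each pass through Steps 1–4 cost $O(mn)$ operations. $\square$

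The iteration bound used nothing about $u^0$ except feasibility, so it holds from every feasible starting point.

## 4 The Second Algorithm

Algorithm 4.1 of [13] may also move away from the nearest point of the support. We write such a move as a step with negative $\lambda_k$. Again $\sigma_k$ is the quantity $(1+\delta_k)\gamma^k$ of [13].

---

**Algorithm 4.1** Run Algorithm 3.1 with Steps 2 and 4 replaced as follows.

2′. Find $a^\kappa\in\mathcal A$ furthest from $c^k$ and $a^\xi\in\mathcal X_k$ nearest to $c^k$. Let $\omega^+$ and $\omega^-$ be their respective squared distances from $c^k$, and set
$$\sigma_k:=\gamma_k+\max\{\omega^+-\gamma_k,\ \gamma_k-\omega^-\}.$$

4′. If $\omega^+-\gamma_k>\gamma_k-\omega^-$, set
$$j:=\kappa,\qquad\omega:=\omega^+,\qquad\lambda_k:=\frac{\omega-\gamma_k}{2\omega}.$$
Otherwise take an *away step*:
$$j:=\xi,\qquad\omega:=\omega^-,\qquad\lambda_k:=-\min\Big\{\frac{\gamma_k-\omega}{2\omega},\ \frac{u^k_\xi}{1-u^k_\xi}\Big\}.$$
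In both cases, set $u^{k+1}:=(1-\lambda_k)u^k+\lambda_ke^j$.

---

The first term of the minimum is read as $+\infty$ if $\omega=0$. The second term is finite: an away step has $\gamma_k-\omega=\sigma_k-\gamma_k>0$, whereas $\Phi$ vanishes at unit vectors. This second term keeps $u^{k+1}$ feasible. When it attains the minimum, $a^\xi$ leaves the support, and the iteration is called a *drop-iteration*.

### 4.1 Analysis of the Second Algorithm

The next theorem contains Theorem 4.1 of [13].

**Theorem 4.1** *For every $\epsilon>0$, Algorithm 4.1 stops after at most $8+8/\epsilon$ iterations. It returns a $(1+\epsilon)$-approximation to $\mathrm{MEB}(\mathcal A)$ and an $\epsilon$-core set of at most $6+4/\epsilon$ points. For $\epsilon\in(0,1)$ it uses $O(mn/\epsilon)$ arithmetic operations.*

*Proof.* Again let $\rho_{\mathcal A}=1$. By (2) and Step 2′, $0\le\gamma_k\le1\le\omega^+\le\sigma_k$. In every iteration, $\lambda_k$ has the sign of $\omega-\gamma_k$, and $|\lambda_k|\omega\le|\omega-\gamma_k|/2$. Hence $\gamma_{k+1}\ge\gamma_k$ by (3).

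In an iteration that is not a drop-iteration, $\omega>0$ and $\lambda_k=(\omega-\gamma_k)/(2\omega)$. Since $|\omega-\gamma_k|=\sigma_k-\gamma_k$ and $\omega\le\sigma_k$, (3) gives
$$\gamma_{k+1}-\gamma_k=\frac{(\omega-\gamma_k)^2}{4\omega}\ge\frac{(\sigma_k-\gamma_k)^2}{4\sigma_k}.$$
The stopping test has failed, so (4) holds. By Lemma 3.1, there are at most $4+4/\epsilon$ such iterations.

Each of them adds at most one point to the support, and each drop-iteration removes one. The support starts with two points and never has fewer, because $\gamma_k\ge\gamma_0>0$. Therefore the drop-iterations never outnumber the others. This proves the bounds on the number of iterations and on the size of the support.

The returned ball contains $\mathcal A$ because $\sigma_k\ge\omega^+$, and (5) holds as before. Each iteration again costs $O(mn)$ operations. $\square$

## 5 Extensions

Let $\mathcal A\subset\mathbb R^n$ now be a compact set with at least two points, and let $a^1$ be any one of them. Both algorithms still make sense, with $u^k$ a finitely supported system of weights on $\mathcal A$. Lemma 2.1 and the proofs of the two theorems carry over unchanged, apart from the operation counts. In particular, every such set has an $\epsilon$-core set of at most $6+4/\epsilon$ points.

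Suppose that $\epsilon\in(0,1)$ and that a furthest point of $\mathcal A$ from a given point can be found in $\tau$ operations. The center can be updated in $O(n)$ operations, and $\gamma_k$ in $O(1)$ operations by (3). The first algorithm needs the weights only for its output and can recover them from the step lengths at the end. It therefore costs $O((\tau+n)/\epsilon)$. The second also scans the support in each iteration and costs $O(\tau/\epsilon+n/\epsilon^2)$.

For a union of $m$ balls, $\tau=O(mn)$. The bounds for the other input classes of [13, Section 5] follow by inserting the cost of the furthest point routines used there.

## 6 Concluding Remarks

Both algorithms of [13] have been analyzed with identity (1) and one integral. Compared with [13], the proof is shorter and the constants are smaller. Compared with Clarkson's argument, the gain is in simplicity: his two stages, applied to the three inequalities in the proof of Lemma 3.1, would give the same leading term $4/\epsilon$.

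That term is within a factor of four of the truth, as the simplex example of [13] shows. Take $\mathcal A=\{e^1,\dots,e^n\}$ with $n$ large. By induction, the iterate $u^k$ of Algorithm 3.1 is uniform on $k+2$ points, and $\sigma_k/\gamma_k=1+2/(k+1)$, as long as $k+2<n$. The algorithm thus takes at least $2/(2\epsilon+\epsilon^2)-1$ iterations, which is asymptotic to $1/\epsilon$. We have not determined the exact leading constant.

## References

[1] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proceedings of the 14th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.

[2] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proceedings of the 34th Annual ACM Symposium on Theory of Computing*, pages 250–257, 2002.

[3] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), Article 63, 2010.

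[4] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[5] R. M. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. *Mathematical Programming*, 155:199–230, 2016. Numbering as in arXiv:1307.0873.

[6] M. Jaggi. Convex optimization without projection steps. arXiv:1108.1170, 2011.

[7] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.

[8] P. Kumar, J. S. B. Mitchell, and E. A. Yıldırım. Approximate minimum enclosing balls in high dimensions using core-sets. *ACM Journal of Experimental Algorithmics*, 8, 2003.

[9] J. Lengler. Drift analysis. arXiv:1712.00964, 2017.

[10] R. Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.

[11] J. F. Peña. Affine invariant convergence rates of the conditional gradient method. *SIAM Journal on Optimization*, 33(4):2654–2674, 2023.

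[12] M. J. Todd and E. A. Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Applied Mathematics*, 155(13):1731–1744, 2007.

[13] E. A. Yıldırım. Two algorithms for the minimum enclosing ball problem. Preprint, May 3, 2007. Published in *SIAM Journal on Optimization*, 19(3):1368–1391, 2008.

[14] R. Zhao. On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.
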